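\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{system}{System}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\CN}{\mathbb{C}}
\newcommand{\ZN}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LT}{\mathcal{L}^2(\mathbb{T})}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Critical Sampling Rates for Generic Phase Retrieval via Structured Modulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many intensity samples a bank of structured modulators has to deliver if it may fail on a small set of time-limited signals. Four times the Nyquist rate is known to be enough, and a count of dimensions suggests twice the Nyquist rate. For modulators which are piecewise sums of exponentials, it is shown that the critical rate is exactly one, two or three times the Nyquist rate, according to whether the set of failures is to be meager, Gaussian null or nowhere dense.
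\end{abstract}

\section{Introduction}

A detector for light or X-rays registers the intensity of a wave but not its phase. A common remedy is to record diffraction patterns of the same object through several masks. The cost of such an experiment is the number of samples it takes.

In $\CN^N$ this cost is well understood if a small set of signals may be lost. A count of dimensions shows that at least $2N-1$ intensities are needed, and $2N$ are enough \cite{Finkelstein,BCE}. The meaning of ``small'' plays no role, because the lost signals form a semialgebraic set.

For time-limited signals of finite energy, Yang, Pohl and Boche \cite{YPB} used masks which are finite sums of exponentials and achieved recovery at four times the Nyquist rate. Their method fails only on a meager set \cite{PYB14}. The same total rate is now known to be enough for all signals \cite{Wel23}; see also \cite{Liu26}. Lower rates have been reached for easier problems. Twice the Nyquist rate suffices for real spectra \cite{Thakur}. Three times the Nyquist rate suffices outside a meager set if a spectrum need not be distinguished from its conjugate \cite{LLW}.

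Here we ask for the least rate at which the set of failures can be small. In infinite dimensions there are three standard readings of this word, and each turns out to have its own answer. A meager set of failures costs the Nyquist rate, which is half of what the count of dimensions predicts. A set which is null for every nondegenerate Gaussian prior costs twice the Nyquist rate. A nowhere dense set costs three times the Nyquist rate. The first two values are approached with modulators of exactly the form used in \cite{YPB}. For the third we combine them with an aperture. The three lower bounds hold for every choice of such modulators, with or without apertures. To our knowledge, neither a rate below four nor these lower bounds of two and three had been established for this setup.

Sec.~\ref{sec:PW} collects facts on Paley-Wiener spaces, and Sec.~\ref{sec:Meas} introduces the sampling systems. The critical rates are determined in Sec.~\ref{sec:Main}. Sec.~\ref{sec:Disc} discusses consequences and what remains open.

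\section{Uniqueness in Paley-Wiener Spaces}
\label{sec:PW}

After a dilation, the signals are supported on $\TT=[-\pi,\pi]$, so that \emph{the Nyquist rate equals $1$}. The transforms
\[
\widehat x(z)=\int_{\TT}x(t)\,\E^{\I tz}\,dt,\qquad x\in\LT,
\]
form the Paley-Wiener space $\mathcal{PW}_\pi$. For a meromorphic function $f$ we write $f^*(z)=\overline{f(\bar z)}$. Two standard facts will be used.

(F1) If $x_1,x_2$ are supported on intervals of lengths $T_1,T_2$, then $\widehat x_1\widehat x_2^{\,*}$ is the transform of a continuous function supported on an interval of length $T_1+T_2$. For fixed intervals, it is therefore determined by its samples on $\frac{2\pi}{T_1+T_2}\ZN$.

(F2) Let $S$ be a sine-type function of type $\pi$. This means that $S$ is entire of exponential type, its zeros are simple and separated, and $|S(z)|\asymp\E^{\pi|\im z|}$ for large $|\im z|$. If $\Lambda$ is its zero set, then $x\mapsto\widehat x|_\Lambda$ is an isomorphism of $\LT$ onto $\ell^2(\Lambda)$, and \cite{Levin}
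\begin{equation}\label{eq:Lagrange}
\frac{\widehat x(z)}{S(z)}=\sum_{\lambda\in\Lambda}\frac{\widehat x(\lambda)}{S'(\lambda)(z-\lambda)} .
\end{equation}

The next lemma is also known (cf.\ \cite{MW,Wel23}). We include its short proof.

\begin{lemma}\label{lem:lines}
If $x,y\in\LT$ and $|\widehat x|=|\widehat y|$ on $\RN$ and on $\RN+\I$, then $y=cx$ with $|c|=1$.
\end{lemma}

\begin{IEEEproof}
We may assume $x\neq0$. The quotient $W=\widehat y/\widehat x$ satisfies $W(z)\overline{W(\bar z)}=1=W(z)\overline{W(\bar z+2\I)}$, so it has period $2\I$. A zero or pole of $W$ would give $\widehat y$ or $\widehat x$ zeros at all points $z_0+2\I k$, $k\in\NN$. This violates the Blaschke condition, since $\E^{\I\pi z}\widehat x$ and $\E^{\I\pi z}\widehat y$ are bounded in the upper half-plane. By Hadamard's theorem $W=c\,\E^{az}$, and $|W|=1$ on both lines forces $a=0$ and $|c|=1$.
\end{IEEEproof}

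A subset of $\LT$ is \emph{nowhere dense} if its closure has no interior, and \emph{meager} if it is a countable union of such sets. A Gaussian measure on $\LT$ is nondegenerate if every nonzero continuous real-linear functional has positive variance. A set is \emph{Gaussian null} if it lies in a Borel set which is null for all nondegenerate Gaussian measures \cite{Phelps}.

\section{Measurement Setup}
\label{sec:Meas}

Let $\cX$ be the ring of \emph{exponential sums}
\begin{equation}\label{eq:sum}
h(t)=\sum_{k=1}^K\alpha_k\E^{\I\mu_kt},\qquad\alpha_k,\mu_k\in\CN .
\end{equation}
We call the $\mu_k$ the frequencies of $h$. A \emph{sampling system} consists of a spacing $\beta>0$ and of modulators $p^{(1)},\dots,p^{(M)}$. Finitely many \emph{breakpoints} divide $\TT$ into intervals, and on each of them every $p^{(m)}$ agrees with an element of $\cX$. Without breakpoints, these are the modulators of \cite{YPB}. The $m$th branch of the system records the intensities $|(Ax)_{m,n}|^2$, where
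\[
(Ax)_{m,n}=\widehat{p^{(m)}x}\,(n\beta),\qquad n\in\ZN .
\]
The \emph{rate} of the system is $R=M/\beta$.

A signal $x$ is \emph{recoverable} if every $y\in\LT$ with the same intensities equals $cx$ for some $|c|=1$. No restriction is placed on $y$. The signals which are not recoverable form the \emph{exceptional set} $\cE$.

\subsection{Choice of the modulators}

Three systems will be used. Each depends on an integer $L\geq2$.

\begin{system}\label{sys:1}
The spacing is $\beta=2L/(L+1)$, and the modulators are $1$ and $\E^{-t}$. The rate is $1+1/L$.
\end{system}

\begin{system}\label{sys:2}
The spacing is $\beta=L$. The modulators are $1+\I\E^{\I Lt}$ and
\[
\E^{\I lt},\quad \E^{\I lt}+\E^{\I(l+1)t},\qquad0\leq l<L .
\]
The rate is $2+1/L$.
\end{system}

\begin{system}\label{sys:3}
The spacing is $\beta=L$. Let $\chi$ be the indicator function of $[-\pi,-\pi+2\pi/L]$ and $\omega=\E^{2\pi\I/3}$. The modulators are $\chi\E^{\I\mu t}$ with $\mu\in\{0,L/2,\I,L/2+\I\}$ and
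\[
(1-\chi+\omega^j\chi)\,\E^{\I lt},\qquad0\leq j<3,\quad0\leq l<L .
\]
The rate is $3+4/L$.
\end{system}

\subsection{Polyphase form of a general system}
\label{sec:poly}

The intervals $\{(\theta+2\pi k)/\beta:|\theta|<\pi\}$, $k\in\ZN$, are called cells. A cell is \emph{regular} if it lies in $\TT$ and contains no breakpoint. Let $d$ be the number of regular cells, and let $k$ run through their indices. We identify a signal $x$ supported on these cells with a vector $\mathbf x\in\LT^d$, and we define an $M\times d$ matrix $P$ over $\cX$, by
\[
\mathbf x_k(\theta)=\tfrac1\beta\,x\big(\tfrac{\theta+2\pi k}{\beta}\big),\qquad
P_{mk}(\theta)=p^{(m)}\big(\tfrac{\theta+2\pi k}{\beta}\big).
\]
The two norms differ by a constant factor, and
\begin{equation}\label{eq:poly}
(Ax)_{m,n}=\widehat{(P\mathbf x)_m}\,(n).
\end{equation}
For $h$ as in \eqref{eq:sum} and every integer $n\notin\{-\mu_1,\dots,-\mu_K\}$,
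\begin{equation}\label{eq:rational}
\widehat h(n)=(-1)^n\sum_{k=1}^K\frac{2\alpha_k\sin(\pi\mu_k)}{n+\mu_k}.
\end{equation}

The ring $\cX$ has no zero divisors. Ranks and kernels of matrices over $\cX$ are taken over its field of fractions. After clearing denominators, every kernel has a basis with entries in $\cX$. By analyticity, the rank of such a matrix equals the rank of its value at $\theta$ for all but finitely many $\theta\in\TT$. We note that
\begin{equation}\label{eq:deg}
\rank P<d\quad\Longrightarrow\quad\cE=\LT .
\end{equation}
Indeed, there is then a signal $v\neq0$ with $Av=0$. For large $c$, the signals $x$ and $x+cv$ have the same intensities and different norms.

A system can be \emph{split} by an odd factor $N$. This replaces $\beta$ by $N\beta$ and each $p^{(m)}$ by the modulators $p^{(m)}\E^{\I l\beta t}$, $0\leq l<N$. The samples of each branch are merely distributed over $N$ new branches, so $R$ and $\cE$ do not change. Every cell is cut into $N$ cells, and the regular cells cover $\TT$ up to measure $O(1/N)$. In particular, the ratio $M/d$ of the split system tends to $R$ as $N\to\infty$.

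\section{Critical Sampling Rates -- Main Results}
\label{sec:Main}

All rates below are multiples of the Nyquist rate, and all systems are as in Sec.~\ref{sec:Meas}.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$.
\begin{enumerate}
\item There is a system with $R<1+\epsilon$ for which $\cE$ is meager. For every system with $R<1$, we have $\cE=\LT$.
\item There is a system with $R<2+\epsilon$ for which $\cE$ is Gaussian null. For no system with $R<2$ is $\cE$ Gaussian null.
\item There is a system with $R<3+\epsilon$ for which $\cE$ is nowhere dense. For every system with $R<3$, the set $\cE$ is dense.
\end{enumerate}
The first two rates are achieved without breakpoints.
\end{theorem}

If $R<1$, splitting gives $M<d$, and \eqref{eq:deg} applies. The other five assertions follow from Propositions~\ref{prop:1}, \ref{prop:2}, \ref{prop:3}, \ref{prop:low2} and \ref{prop:low3}.

\subsection{Sufficient rates}

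System~\ref{sys:1} measures $|\widehat x|$ on $\beta\ZN$ and on $\beta\ZN+\I$. Both sets are sampled at little more than half the Nyquist rate. Put
\[
\Lambda_1=\beta\ZN\setminus2L\ZN,\qquad\Lambda=\Lambda_1\cup(\Lambda_1+\I),
\]
\[
\varepsilon_N(x)=\Big(\sum_{\lambda\in\Lambda,\ |\lambda|>N}|\widehat x(\lambda)|^2\Big)^{1/2}.
\]
The numbers $\varepsilon_N(x)$ can be read off from the data. If they are small, then they are equally small for every competitor of $x$, and this replaces the missing samples. The last step of the proof is a quasianalyticity argument in the manner of Beurling \cite{Koosis}. A dense set of signals determined by sampled Gabor magnitudes was found in \cite{Wel25}.

\begin{proposition}\label{prop:1}
System~\ref{sys:1} recovers $x$ if, for some $a>0$, we have $\varepsilon_N(x)<\E^{-aN}$ for infinitely many $N\in\NN$. This condition holds outside a meager set.
\end{proposition}

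\begin{IEEEproof}
The trigonometric polynomial
\[
S_1(z)=\frac{\sin(\pi z/\beta)}{\sin(\pi z/(2L))}
\]
has extreme frequencies $\pm\pi/2$ and zero set $\Lambda_1$. Hence (F2) applies to $S(z)=S_1(z)S_1(z-\I)$ and $\Lambda$. The set $\bigcap_j\bigcup_{N\geq j}\{x:\varepsilon_N(x)<\E^{-N}\}$ is a $G_\delta$. It is dense, since it contains every $x$ for which $\widehat x|_\Lambda$ has finite support. This proves the second claim.

Let $x$ satisfy the condition, let $y$ have the same intensities, and fix $\eta\in\{0,1\}$. Put
\[
f(z)=\frac{\widehat x(z+\I\eta)}{S(z+\I\eta)},\qquad g(z)=\frac{\widehat y(z+\I\eta)}{S(z+\I\eta)},
\]
and $H=ff^*-gg^*$. The points of $2L\ZN+\I\eta$ are sampled and are not zeros of $S$, so $H$ vanishes on $2L\ZN$. By Lemma~\ref{lem:lines} it suffices to show that $H\equiv0$.

Let $N$ be large with $\varepsilon_N(x)=\varepsilon_N(y)<\E^{-aN}$. Constants $C$ will not depend on $N$. Define $H_N$ like $H$, with the series \eqref{eq:Lagrange} for $x$ and $y$ restricted to $|\lambda|\leq N$. All poles lie in $\Lambda_1+\{0,\I,-\I\}$, at distance at least $1$ from
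\[
\Omega=2L\ZN\cup\{z:\im z\geq2\}.
\]
By periodicity, $|S'|$ is bounded below on $\Lambda$. The Cauchy-Schwarz inequality now gives
\begin{equation}\label{eq:H}
|H|\leq C,\qquad|H-H_N|\leq C\E^{-aN}\qquad\text{on }\Omega,
\end{equation}
and $|H_N(z)|\leq C$ for $|z|\geq N+2$. Thus $h(w)=H_N(2N/w)$ is holomorphic and bounded by $C$ in the unit disc, and $|h|\leq C\E^{-aN}$ at the points $N/(Ln)$, $n\in\NN$.

These points meet every subinterval of $(0,1/8]$ of length $L/N$. Fix $\delta\in(0,1/(16L)]$ with $\delta\log(8\E)\leq a/2$, and let $k=\lfloor\delta N\rfloor$. We can then select among them points
\[
w_j\in\Big[\frac{2j-1}{16k},\frac{2j}{16k}\Big],\qquad j=1,\dots,k .
\]
They satisfy $|w_j-w_l|\geq|j-l|/(16k)$. We interpolate $h$ at these nodes. For $|w|\leq1/8$ we have $|w-w_j|\leq1/4$, so the moduli of the Lagrange polynomials sum to at most
\[
\sum_{j=1}^k\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(8k)^{k-1}}{(k-1)!}\leq(8\E)^k .
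\]
Hermite's integral over the circle of radius $5/8$ bounds the interpolation error by $C2^{-k}$. Hence
\[
|h(w)|\leq C\big((8\E)^k\E^{-aN}+2^{-k}\big)\leq C\E^{-bN}
\]
for $|w|\leq1/8$, where $b=\min(a/2,\delta\log2)$. With \eqref{eq:H} we obtain $|H(\xi+2\I)|\leq C\E^{-bN}$ for $\xi\geq16N$, and therefore
\[
\int_{16N}^\infty\frac{\log|H(\xi+2\I)|}{\xi^2}\,d\xi\leq\frac{\log C}{16N}-\frac b{16}
\]
for infinitely many $N$. But $H$ is holomorphic and bounded for $\im z\geq2$. If $H\not\equiv0$, its logarithmic integral converges absolutely, and the left side tends to $0$. So $H\equiv0$.
\end{IEEEproof}

System~\ref{sys:2} leaves one binary ambiguity per Nyquist sample and resolves $L$ of them with a single extra intensity. This device is due to Finkelstein \cite{Finkelstein}. We apply it to overlapping blocks as in \cite{YPB}.

\begin{proposition}\label{prop:2}
The exceptional set of System~\ref{sys:2} is Gaussian null.
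\end{proposition}

\begin{IEEEproof}
Fix $n$ and put $z_l=\widehat x(nL+l)$ for $0\leq l\leq L$. If no $z_l$ vanishes, let $\phi_l=\arg(z_{l+1}/z_l)$ for $0\leq l<L$. The intensities determine all $|z_l|$, all $\cos\phi_l$, and $\sin\sum_l\phi_l$. A competitor thus has angles $\sigma_l\phi_l$, with signs $\sigma_l=\pm1$ such that
\[
\sin\sum_l\sigma_l\phi_l=\sin\sum_l\phi_l .
\]
Unless all $\sigma_l=1$, this is a nontrivial analytic equation, as the derivatives at $\phi=0$ show. Hence the block $(z_0,\dots,z_L)$ is determined up to a phase unless it lies in a fixed closed Lebesgue null set, in which we include all vectors with a zero entry.

Under a nondegenerate Gaussian measure, each block has a density on $\CN^{L+1}$. Almost surely, all blocks therefore avoid this set. Consecutive blocks then share a nonzero entry, so $\widehat x|_{\ZN}$ is determined up to a single phase.
\end{IEEEproof}

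System~\ref{sys:3} uses a short piece of the signal as a reference for the rest. In $\CN^N$, the first coordinate plays this role in \cite{Finkelstein,PYB15}.

\begin{proposition}\label{prop:3}
System~\ref{sys:3} recovers every $x$ with $\chi x\neq0$. Its exceptional set thus lies in a closed subspace of infinite codimension.
\end{proposition}

\begin{IEEEproof}
Let $y$ have the same intensities as $x$. Write $x_0=\chi x$ and $x_1=x-x_0$, and likewise for $y$. The first four branches measure $|\widehat x_0|$ on $\frac L2\ZN$ and on $\frac L2\ZN+\I$. By (F1), applied to $x_0$ and to $\E^{-t}x_0$, they determine $|\widehat x_0|$ on $\RN$ and on $\RN+\I$. By Lemma~\ref{lem:lines} we may assume $y_0=x_0$. The other branches yield
\[
\frac13\sum_{j=0}^2\omega^j\big|\widehat x_1(n)+\omega^j\widehat x_0(n)\big|^2=\widehat x_1(n)\overline{\widehat x_0(n)}
\]
for all $n\in\ZN$. So $(\widehat x_1-\widehat y_1)\widehat x_0^{\,*}$ vanishes on $\ZN$. The two supporting intervals have total length $2\pi$, so by (F1) this product vanishes identically. Since $x_0\neq0$, we get $x_1=y_1$.
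\end{IEEEproof}

\subsection{Necessity of twice the Nyquist rate}

Proposition~\ref{prop:1} shows that a surplus of unknowns need not produce ambiguities. We will construct a signal whose samples are real and decay slowly. Near it, the intensity equations become a Fredholm problem.

Put $h^\sharp(\theta)=\overline{h(-\theta)}$, and apply this operation entrywise to matrices. It is a ring automorphism of $\cX$. A function $h\in\LT$ is called \emph{symmetric} if $h^\sharp=h$. This holds exactly if $\widehat h(n)$ is real for all $n\in\ZN$. Every $h$ is uniquely of the form $h_1+\I h_2$ with symmetric $h_1,h_2$. The symmetric elements of $\cX$ form a subring $\cX_0$. For a set $F$ of rows, $P_F$ denotes the corresponding submatrix of $P$.

We need the Rado-Horn theorem \cite{Horn,Rado}: a finite family of vectors can be partitioned into two independent families if no subfamily has more members than twice its rank. Applying it with one vector doubled is an idea from planar rigidity theory \cite{LY}.

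\begin{lemma}\label{lem:phases}
Let $\rank P=d$ and $M<2d$. After the modulators have been multiplied by suitable unimodular constants, there are a partition of the rows into sets $F$ and $J\neq\emptyset$ and a matrix $G$ over $\cX$ with $P_FG=0$ such that the following holds. Write $B=P_JG=B_1+\I B_2$ with $B_1,B_2$ over $\cX_0$.
\begin{enumerate}
\item[(a)] The matrix $B_+=[B_1,-B_2]$ has rank $|J|$.
\item[(b)] There is a vector $\mathbf w$ over $\cX$ such that all entries of $B\mathbf w$ are symmetric and nonzero.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Among the sets which maximize $|F|-2\rank P_F$, let $F$ be maximal under inclusion. The empty set has value $0$, so $2\rank P_F\leq|F|<2d$. Hence $\ker P_F\neq0$, and the complement $J$ of $F$ is not empty. Let the columns of $G$ be a basis of $\ker P_F$, and let $b_m$, $m\in J$, be the rows of $P_JG$. For $\emptyset\neq J'\subset J$, the choice of $F$ gives
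\[
\rank(b_m)_{m\in J'}=\rank P_{F\cup J'}-\rank P_F>|J'|/2 .
\]

Fix $j\in J$. Since this inequality is strict, the Rado-Horn theorem still applies when $b_j$ is listed twice. We obtain two independent families, each containing one copy of $b_j$. Consider the $|J|+1$ rows
\begin{equation}\label{eq:rows}
[b_j,0],\quad[0,b_j^\sharp],\quad[\sigma_mb_m,\tau_mb_m^\sharp]\quad(m\neq j).
\end{equation}
They are independent if $(\sigma_m,\tau_m)$ is $(1,0)$ on the first family and $(0,1)$ on the second. So some maximal minor is a nonzero polynomial, homogeneous of degree one in each pair $(\sigma_m,\tau_m)$. The substitution $(\sigma_m,\tau_m)=(s_m,\bar s_m)$ with $|s_m|=1$ turns distinct monomials into distinct characters. Therefore the rows \eqref{eq:rows} are independent for almost every such $s=(s_m)_{m\in J}$.

Choose an $s$ which works for all $j$, and multiply $p^{(m)}$ by $s_m$. Then, for every $j$, the rows of $[B,B^\sharp]$ together with the $j$th row of $[B,-B^\sharp]$ are independent. Changing the sign of the second block shows the same with the two matrices interchanged. Put $B_-=[B_2,B_1]$. The invertible column operation $[X,Y]\mapsto[X+Y,\I(X-Y)]$ maps
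\[
[B,B^\sharp]\mapsto2B_+,\qquad[B,-B^\sharp]\mapsto2\I B_- .
\]
This proves (a), and it shows that the $j$th row of $B_+$ is not in the row space of $B_-$.

Both matrices have entries in $\cX_0$. So there is a vector $\mathbf z=(\mathbf w_1,\mathbf w_2)$ over $\cX_0$ with $B_-\mathbf z=0$ and $(B_+\mathbf z)_j\neq0$. By the identity
\begin{equation}\label{eq:parts}
B(\mathbf w_1+\I\mathbf w_2)=B_+\mathbf z+\I B_-\mathbf z,
\end{equation}
the vector $B(\mathbf w_1+\I\mathbf w_2)$ has symmetric entries, and its $j$th entry is nonzero. A generic real linear combination of these solutions, $j\in J$, gives (b).
\end{IEEEproof}

\begin{proposition}\label{prop:low2}
If $R<2$, then some centered nondegenerate Gaussian signal lies in $\cE$ with positive probability.
\end{proposition}

\begin{IEEEproof}
By splitting and \eqref{eq:deg} we may assume that Lemma~\ref{lem:phases} applies. The unimodular constants do not affect the intensities. Let $A_F$ and $A_J$ be the parts of $A$ which belong to the branches in $F$ and $J$.

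\emph{Step 1: A slowly decaying signal.}
Replacing $\mathbf w$ by $\E^{\I\gamma\theta}\mathbf w$ with $\gamma\in\RN$ preserves (b) and shifts the transforms of the entries of $B\mathbf w$ by $\gamma$. These transforms are nonzero entire functions, so we may assume that they have no integer zeros. Let $x_0$ be the signal with vector $G\mathbf w$, and put $\rho=A_Jx_0$. By \eqref{eq:poly}, all $\rho_{m,n}$ are real and nonzero. By \eqref{eq:rational}, $(-1)^n\rho_{m,n}$ is a rational function of $n$ for large $|n|$. Hence there are $c>0$ and $\kappa\in\NN$ with
\begin{equation}\label{eq:rho}
|\rho_{m,n}|\geq c\,(1+|n|)^{-\kappa},\qquad m\in J,\ n\in\ZN .
\end{equation}

\emph{Step 2: The linearized equation.}
By (a) and Cramer's rule, there are a matrix $D$ over $\cX_0$ and $0\neq\Delta\in\cX_0$ with $B_+D=\Delta\,\mathrm{Id}$. Let $\nu\geq1$ be an integer which exceeds the order of every zero of $\Delta$ in $\TT$, and put $q=\kappa+\nu$. Write $\ell^2_q$ for the arrays with $\sum_{m,n}(1+|n|)^{2q}|y_{m,n}|^2<\infty$. With the graph norm,
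\[
\mathcal H=\{\zeta\in\LT:A\zeta\in\ell^2_q\}
\]
is a separable Hilbert space. It is dense in $\LT$, because it contains all smooth functions supported away from $\pm\pi$ and the breakpoints. Let $\mathcal Y$ be the space of real arrays in $\ell^2_{q+\nu}$ indexed by $J\times\ZN$. In Steps 2 and 3, linearity and dimensions are over $\RN$.

Every $y\in\mathcal Y$ is given by $y_{m,n}=\widehat h_m(n)$, where $\mathbf h=(h_m)$ consists of symmetric periodic functions of Sobolev class $H^{q+\nu}$. Let $\mathcal Y_0$ be the subspace on which all derivatives of $\mathbf h$ of order less than $q+\nu$ vanish at $\pm\pi$ and at the zeros of $\Delta$ in $\TT$. It is closed and has finite codimension $r$. Near each of these points $\theta_0$, Taylor's formula gives
\[
|\mathbf h^{(j)}(\theta)|\leq C\|y\|\,|\theta-\theta_0|^{q+\nu-j-1/2},\qquad0\leq j\leq q,
\]
for $y\in\mathcal Y_0$. Thus $\mathbf h/\Delta$ is of class $C^q$ with norm at most $C\|y\|$, and its derivatives up to order $q$ vanish at $\pm\pi$.

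Put $(\mathbf w_1,\mathbf w_2)=D\mathbf h/\Delta$, and let $Vy$ be the signal with vector $G(\mathbf w_1+\I\mathbf w_2)$. The product of $P$ with this vector has a periodic extension of class $C^q$. So $V:\mathcal Y_0\to\mathcal H$ is bounded, and \eqref{eq:poly} and \eqref{eq:parts} give
\[
A_FVy=0,\qquad\re A_JVy=y .
\]
Moreover, the signals $v\in\mathcal H$ with $A_Fv=0$ and $\re A_Jv=0$ form a space of infinite dimension. Indeed, it contains the signals with vectors $\I\varphi G\mathbf w$, for all symmetric $\varphi\in C_c^\infty(-\pi,\pi)$. Let $\mathcal K$ be a subspace of it of dimension $r+2$. Put $\mathcal U=\mathcal K\times\mathcal Y_0$ and $\iota(v,y)=v+Vy$. Then $\iota:\mathcal U\to\mathcal H$ is bounded and injective, $A_F\iota=0$, and
\[
\Phi_0=\re A_J\iota:\ \mathcal U\to\mathcal Y,\qquad(v,y)\mapsto y,
\]
is a Fredholm operator of index $2$.

\emph{Step 3: The nonlinear equation.}
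By \eqref{eq:rho} and $q+\nu+\kappa=2q$, the entrywise formula $Q(\zeta)=|A_J\zeta|^2/(2\rho)$ defines a bounded quadratic map $Q:\mathcal H\to\mathcal Y$. For $\zeta\in\mathcal H$ and $u\in\mathcal U$ put
\[
\Psi_\zeta(u)=\Phi_0u+Q(\zeta+\iota u)-Q(\zeta).
\]
Since $\rho$ is real,
\[
|A_J(x_0+\zeta+\iota u)|^2-|A_J(x_0+\zeta)|^2=2\rho\,\Psi_\zeta(u).
\]
So if $\Psi_\zeta(u)=0$, then $x_0+\zeta$ and $x_0+\zeta+\iota u$ have the same intensities in all branches.

The derivative of $\Psi_\zeta$ at $u$ is $\Phi(\zeta+\iota u)$, where $\Phi(\zeta)=\Phi_0+Q'(\zeta)\iota$. On a small open ball around $0$ in $\mathcal H$, the operator $\Phi(\zeta)$ is Fredholm of index $2$. The dimension of its kernel is upper semicontinuous. It therefore takes its least value $k\geq2$ on a nonempty open subset $O$ of the ball.

Fix $\zeta\in O$, and let $\Pi$ be the orthogonal projection onto the range of $\Phi(\zeta)$. By the implicit function theorem, the zeros of $\Pi\Psi_\zeta$ near $0$ form a connected manifold $\mathcal M$ of dimension $k$. We take it so small that $\zeta+\iota\mathcal M\subset O$. Its tangent space at $u$ contains $\ker\Phi(\zeta+\iota u)$, which also has dimension $k$. The two spaces are thus equal, and $\Psi_\zeta$ is constant on $\mathcal M$, with value $\Psi_\zeta(0)=0$.

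All signals in $x_0+\zeta+\iota\mathcal M$ therefore have the same intensities. As $k\geq2$ and $\iota$ is injective, they cannot all lie on the circle $\{c(x_0+\zeta):|c|=1\}$. We have shown that $x_0+O\subset\cE$.

\emph{Step 4: The Gaussian signal.}
Let $g$ be a standard complex Gaussian variable, and let $\zeta$ be an independent centered nondegenerate Gaussian vector in $\mathcal H$. Then $gx_0+\zeta$ is a centered Gaussian vector in $\LT$. It is nondegenerate because $\mathcal H$ is dense. The law of $\zeta$ has full support in $\mathcal H$, so $\zeta/g\in O$ with positive probability. In that event $gx_0+\zeta\in g\cE=\cE$.
\end{IEEEproof}

\subsection{Necessity of three times the Nyquist rate}

In $\CN^N$, Finkelstein \cite{Finkelstein} chooses a signal $u$ for which $N-1$ measurements vanish. He then solves the remaining equations
\begin{equation}\label{eq:orth}
\re\big((Av)_{m,n}\,\overline{(Au)_{m,n}}\big)=0,
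\end{equation}
which say that $u+v$ and $u-v$ have equal intensities. In our setting, \eqref{eq:orth} is an infinite system which is not shift-invariant, and suitable signals $u$ must be found near every given signal. For the first difficulty we combine \eqref{eq:rational} with a F{\o}lner-type count of frequencies.

\begin{lemma}\label{lem:count}
Let $0\neq\mathbf u\in\cX^d$, and suppose that fewer than $2d$ entries of $P\mathbf u$ are nonzero. Then the signal $u$ lies in the closure of $\cE$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma\subset\CN$ be a finite set which is closed under conjugation and contains $0$, $1$ and all frequencies of the entries of $P$. Put
\[
\Gamma_j=\{\gamma+\mu_1+\dots+\mu_j:\mu_1,\dots,\mu_j\in\Gamma\},
\]
where $\gamma\in\RN$ is chosen such that no $\Gamma_j$ contains an integer. The numbers $g_j=|\Gamma_j|$ are nondecreasing and satisfy $j<g_j\leq(j+1)^{|\Gamma|}$. Hence $g_{j+1}/g_j\to1$ along a subsequence.

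The vectors $\mathbf v\in\cX^d$ with frequencies in $\Gamma_j$ form a space of real dimension $2dg_j$. For them, \eqref{eq:poly} and \eqref{eq:rational} give
\[
(Av)_{m,n}=\frac{(-1)^n\,b_m(n)}{\prod_{\mu\in\Gamma_{j+1}}(n+\mu)},\qquad n\in\ZN .
\]
Here $b_m$ is a polynomial of degree less than $g_{j+1}$ which depends linearly on $\mathbf v$, and the denominator is real and nonzero. By the same formulas, there are $C\in\NN$ and polynomials $a_m$ of degree at most $C$ such that $(Au)_{m,n}$ is a real multiple of $a_m(n)$ whenever $|n|>C$.

For fixed $m$, condition \eqref{eq:orth} therefore holds for all $n$ if it holds for $|n|\leq C$ and if the real polynomial $b_ma_m^*+b_m^*a_m$ is zero. These are at most $g_{j+1}+3C+1$ homogeneous real-linear equations, and none is needed if $(P\mathbf u)_m=0$. The solutions $\mathbf v$ thus form a space of real dimension at least
\[
2dg_j-(2d-1)(g_{j+1}+3C+1).
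\]
This tends to infinity along the subsequence, so there is a solution $v\notin\CN u$. For every $\epsilon>0$, the signals $u\pm\epsilon v$ are linearly independent and have the same intensities.
\end{IEEEproof}

\begin{proposition}\label{prop:low3}
If $R<3$, then $\cE$ is dense in $\LT$.
\end{proposition}

\begin{IEEEproof}
Let $x\in\LT$ and $\epsilon>0$. Split the system such that $M<3d$ and the part of $x$ outside the regular cells has norm less than $\epsilon$. By \eqref{eq:deg} we may assume that some $d$ rows of $P$ form a matrix $P_0$ with $\det P_0\neq0$.

Below, trigonometric polynomials have period $2\pi$. Choose a nonzero one, $\psi$, which vanishes at every zero of $\det P_0$ in $\TT$ to at least the same order. The matrix $\psi P_0^{-1}$ is bounded and invertible almost everywhere, so multiplication by it has dense range in $\LT^d$. Hence there is a signal $w\neq0$ with
\[
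\|w-x\|<2\epsilon,\qquad\mathbf w=\psi P_0^{-1}\mathbf c,
\]
where $\mathbf c$ is a vector of trigonometric polynomials. Since $P_0\mathbf w=\psi\mathbf c$, the $d$ branches of $P_0$ contain only a finite number $C$ of nonzero samples of $w$.

Now split the system once more, by an odd factor $N>C$. The new matrix $P'$ has $MN$ rows and $d'\geq dN$ columns. Let $\mathbf w'$ be the new vector of $w$. Of the $dN$ branches which come from $P_0$, at most $C$ contain a nonzero sample of $w$. So the number of nonzero entries of $P'\mathbf w'$ is at most
\[
(M-d)N+C\leq(2d-1)N+C<2d' .
\]
Let $Z$ consist of the other rows of $P'$, so that $Z\mathbf w'=0$. Let $G$ be a matrix over $\cX$ whose columns are a basis of $\ker Z$. Lemma~\ref{lem:count} applies to every nonzero $\mathbf u=G\mathbf c'$, where $\mathbf c'$ is a vector of trigonometric polynomials.

It remains to show that these vectors approximate $\mathbf w'$. Let $\mathbf e$ be the difference between $\mathbf w'$ and its orthogonal projection onto their closure. For almost every $\theta$, the vector $\mathbf e(\theta)$ lies in $\ker Z(\theta)$ and is orthogonal to the columns of $G(\theta)$. These columns span $\ker Z(\theta)$ for all but finitely many $\theta$, so $\mathbf e=0$. Thus $w$ lies in the closure of $\cE$.
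\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion and Outlook}
\label{sec:Disc}

For signals supported on an interval of length $T$, the three critical rates are $R_{\mathrm{Ny}}$, $2R_{\mathrm{Ny}}$ and $3R_{\mathrm{Ny}}$ with $R_{\mathrm{Ny}}=T/(2\pi)$. Only the second agrees with the finite dimensional theory. Uniqueness outside a meager set, the guarantee of \cite{YPB,PYB14}, needs little more than a quarter of the samples used there. It is a weak guarantee, however. System~\ref{sys:1} recovers a signal almost surely if its samples on $\Lambda$ are independent centered Gaussians with exponentially decaying variances. By Proposition~\ref{prop:low2}, the same system fails with positive probability for another Gaussian prior. At the other end, no system below $3R_{\mathrm{Ny}}$ recovers all signals in any ball, however small.

Some questions are not settled here. The modulators $1$ and $\E^{-t}$ with $\beta=1/2$ recover every signal, by (F1) and Lemma~\ref{lem:lines}. With Proposition~\ref{prop:low3}, this places the critical rate for an empty exceptional set between $3R_{\mathrm{Ny}}$ and $4R_{\mathrm{Ny}}$, but we do not determine it. The same two bounds are all we prove for a nowhere dense exceptional set when breakpoints are forbidden. We also leave open whether the three critical rates are attained, and we make no claim about stability under noise.

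Finally, all statements carry over to bandlimited signals when the roles of time and frequency are swapped. The modulators then become filters, and the aperture in System~\ref{sys:3} becomes an ideal band-pass.

\end{document}
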